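# A Dichotomy in the Data Complexity of Certain Query Answering under Unsplit Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair of a database is a maximal subset that satisfies a given set of functional dependencies (FDs). The problem CERTAINTY(q) asks whether a Boolean query q holds in all repairs. Koutris and Wijsen classified this problem for self-join-free conjunctive queries when each relation has a single key. We extend their effective dichotomy between P and coNP-complete to FDs that need not be keys. It holds for every self-join-free Boolean conjunctive query, provided that the FDs of each relation satisfy a decidable condition that we call *unsplit*. The condition covers all unary FDs, all FDs whose left-hand sides form a chain, and all relations in Boyce–Codd normal form. It also allows arbitrary left-hand sides if each FD has a dependent attribute of its own. The dichotomy for unrestricted FDs is not settled here.

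## 1 Introduction

When a database violates a primary key, its conflicting facts form disjoint blocks, and a repair picks one fact from each. General FDs destroy this picture. Under A→B and B→C, a fact can take part in two unrelated conflicts, and a choice made for one A-value can eliminate all facts of another.

Fix a set of FDs for each relation name, and a Boolean query q.

> **Problem:** CERTAINTY(q)
> **Input:** a database **db**
> **Question:** Is q true in all repairs of **db**?

For primary keys and self-join-free conjunctive queries, Koutris and Wijsen [12] proved that this problem is in FO, or in P and L-hard, or coNP-complete. We determine the boundary between P and coNP-complete for the much larger class of *unsplit* FD sets (Definition 1).

- For unsplit FDs and self-join-free Boolean conjunctive q, CERTAINTY(q) is in P or coNP-complete, and one can decide which case applies.
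- In the tractable case, a repair that falsifies q can be computed in polynomial time whenever there is one.
- Each relation may independently carry any set of unary FDs, any chain of FDs, any set of keys, or any FDs that each have a dependent attribute of their own (Proposition 1).

The restriction excludes some FD sets, such as {AB→C, C→B}. We do not study the FO boundary.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 defines two obstructions and states the main theorem. Section 5 shows that the obstructions cause hardness, and Section 6 gives the algorithm. The longer proofs are in the appendix.

## 2 Related Work

Consistent query answering was introduced in [1]. Early results for FDs and keys appear in [2, 5]. The trichotomy of [12] was sharpened in [13], where the middle class is shown to be L-complete, and a simpler algorithm was given in [4]. The closest published work beyond primary keys is [14], which decides first-order expressibility for several keys per relation. Other extensions concern foreign keys [9] and combined complexity [8]. Chains of left-hand sides are known from repair counting [15].

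Several ideas below are adapted from earlier work. Moved variables, strong cycles, the three-coordinate reduction, and the splicing of embeddings come from the attack graphs of [12]. Matching-based algorithms appear in [10, 16]. For two-atom queries with a self-join, [16] separates matching from hardness by a "fork", a name we borrow. Lemma 15 was suggested by the extremal instances of the Lovász Local Lemma (see [6]) and uses the path argument of Gyárfás [7] (see also [11]).

## 3 Preliminaries

**Dependencies and repairs.** A set of positions of a relation is *closed* if it contains the right-hand side of every FD whose left-hand side it contains. Intersections of closed sets are closed. For facts g, h of one relation, ag(g,h) is the set of positions on which they agree. The facts *conflict* if ag(g,h) is not closed. A set without conflicts is *consistent*, and a *repair* is a maximal consistent subset of **db**.

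To *insert* a consistent set of facts into another, we add it and *evict* the facts in conflict with it. After inserting into a repair, we extend the result to a repair, except in Section 6.4.

**Definition 1.** The FDs of a relation are *unsplit* if the following holds. Let Z and N be non-closed, let Z∩N and P be closed, and let Z∩N ⊆ P ⊆ Z. Then there are non-closed sets Z₀ ⊆ Z and N₀ such that Z₀∩N₀ = Z₀∩P and this set is closed.

Informally, a violation that lies outside Z cannot be hidden by agreeing on the closed part P of Z.

**Proposition 1.** *A set of FDs is unsplit in each of these cases:*

1. *every left-hand side is a single position;*
2. *the left-hand sides form a chain under inclusion;*
3. *every left-hand side is a superkey;*
4. *every FD has a position on its right-hand side that occurs nowhere else in the set.*

**Proof.** Let Z and N violate FDs with left-hand sides X and Y. Then X ⊄ P, so X ⊄ N. Also Y ⊄ Z, because Z∩N is closed. This is impossible in case 2. In case 1 take Z₀ = X and N₀ = Y. In case 3 take Z₀ = Z and N₀ = N∪P. In case 4 let P₀ be the closure of X∩P, and take Z₀ = X∪P₀ and N₀ = Y∪P₀. The latter lacks the special position of Y's FD. ∎

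From now on all FD sets are unsplit, and q is a self-join-free Boolean conjunctive query. Constants and repeated variables are allowed.

**Valuations.** An *embedding* is a valuation θ of the variables of q with θ(q) ⊆ **db**. We write ag(θ,θ′) for the set of variables on which θ and θ′ agree. A variable is *private* if it occurs exactly once in q.

The following notions refer to a fixed atom F. An *F-fact* is a fact of its relation. When comparing an F-fact with a valuation θ, we identify θ with θ(F). The set Vis of *visible* positions consists of the positions of F that do not hold a private variable.

**Flats.** The *trace* of a set E of variables is the set of positions of F that hold a constant or a variable of E. In expressions that mix positions and variables, E stands for its trace. The set E is *closed for F* if its trace is closed. It is an *F-flat*, or just a *flat*, if it is closed for all other atoms. It is *stable* if it is closed for all atoms. Flats and stable sets are preserved by intersection. The least flat whose trace contains X is written ⟨X⟩.

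Valuations are *coherent* if they have no conflict outside F, that is, if their pairwise agreement sets are flats. A set of F-facts *clears* a set of valuations if it is consistent and conflicts with each of them.

**Dead facts.** An F-fact g is *dead* for a coherent set Θ if no valuation μ has μ(F) = g and μ(q∖{F}) ⊆ Θ(q∖{F}). We use three observations.

- If g is not dead, then μ is coherent with Θ, so every ag(g,θ) is the trace of a flat.
- A dead fact agrees with no θ∈Θ on all of Vis. Every superset of Vis is the trace of a flat.
- A fact is dead if some visible position holds a value that occurs in no θ(q) and at no other position.

In constructions, values of different variables are regarded as different. A *copy* of valuations and facts renames their values by new ones, except for those said to be kept. A copy *over A* keeps the values at the variables and positions in A. To *glue* two configurations is to identify a valuation of one with a valuation of the other, entirely or on a flat. Both operations preserve deadness, because the result maps homomorphically onto each original.

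## 4 Forks and Strong Cycles

A *crossing* is a tuple (θ,g,h,θ′) with θ, θ′ coherent, in which consecutive entries conflict, while g does not conflict with θ′ and h does not conflict with θ. It lies *along* the flat ag(θ,θ′). Its *ends* are ag(g,θ) and ag(h,θ′). It is a *wire* if g and h are dead for {θ,θ′}.

Crossings describe the side effects of insertion. If inserting g into a repair destroys an embedding θ and creates an embedding θ′, then some evicted fact h completes a crossing.

**Definition 2.** A *fork* at F consists of a coherent set of at most ten valuations and at most ten facts dead for it. Three valuations t₀, t₁, t₂ are *terminals*, and the others are *inner*. A set of terminals is *served* if some subset of the facts clears it together with all inner valuations. We require:

- **(F1)** {t₀} and {t₁,t₂} are served, but {t₀,t₁} and {t₀,t₂} are not. No fact conflicts with both a terminal and an inner valuation.
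- **(F2)** Let t, t′ be terminals, x a fact, and y ≠ t′ a fact or valuation. Then ag(x,t)∩ag(y,t′) is closed, unless y is a fact, x conflicts with t, and y conflicts with t′.

**Example 1.** Let q = {R(x,c,y,z)} with FDs 1→2 and 3→4. The terminals R(aᵢ,c,yᵢ,zᵢ), for i = 0,1,2, form a fork with the facts R(a₀,d,e,0), R(a₁,d,e,1), and R(a₂,d,e,1).

A *switch* of F along a flat C is of one of two kinds. If C is not closed for F, there is a *direct* switch, whose only end is the trace of C. If C is stable, every wire along C is a switch.

The switch *moves* the variables of F outside C. If it moves a variable of an atom, it also moves all variables of that atom outside C. It lies *inside* A if C ⊆ A and, in the case of a wire, its facts agree with its valuations only within A.

**Definition 3.** A *strong cycle* consists of a switch α of F along C, a switch β of another atom G along C′, and a G-flat A, such that:

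1. α moves a variable of G, and β moves a variable of F;
2. the ends of α have closed intersections with C′, and the ends of β have closed intersections with C and with A;
3. α lies inside A, the set A∩C′ is stable, and A is stable if β is direct.

Both obstructions have bounded size, so their existence is decidable. If q is nonempty and has neither, Section 6.3 constructs a *residual query*, for which the number of atoms plus the number of variables is smaller.

**Theorem 1 (Dichotomy Theorem).** *Let q be a self-join-free Boolean conjunctive query over relations with unsplit FDs. Starting from q, take residual queries as long as possible.*

1. *If this ends with a query that has a fork or a strong cycle, then CERTAINTY(q) is coNP-complete.*
2. *If it ends with the empty query, then CERTAINTY(q) is in P, and a falsifying repair can be found in polynomial time if one exists.*

Two lemmas are used throughout. The first is the only place where Definition 1 is invoked.

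**Lemma 1.** *Let Z, N be non-closed, and let C be a flat with Z∩C closed. Suppose that (a) Z∩N = Z∩C, or (b) Z∩N ⊆ C and N∩C is closed. Then there are a set Z₀ ⊆ Z and a crossing along C in which each fact agrees with its own valuation on Z₀ and with the other on Z₀∩C. In case (a), Z₀ = Z. The crossing is a wire if Vis ⊄ Z₀.*

**Proof.** In case (a), put Z₀ = Z and N₀ = N. In case (b), apply Definition 1 with P = Z∩C. Take θ, θ′ that agree exactly on C. On Z₀, let g follow θ and let h follow θ′. Give g and h common new values on N₀∖Z₀, and distinct new values elsewhere. Then ag(g,h) = N₀. ∎

**Lemma 2.** *Suppose F has no fork. Let x be dead for coherent θ, θ′, and let it conflict with θ but not with θ′. Let C = ag(θ,θ′), and let ag(x,θ)∩C be closed. Then every N ⊆ ag(x,θ′) with N∩C closed is itself closed.*

**Proof.** Put Z = ag(x,θ) and M = ag(x,θ′), so that Z∩M = Z∩C. Suppose N is not closed. Let k follow θ′ on N and have new values elsewhere. It is dead, since Vis ⊄ M. Let (θ₁,x₁) = (θ,x), and let (θ₂,x₂) be a copy that keeps only the values of θ′.

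Lemma 1(b) gives a wire along C with ends Z₀ ⊆ Z. Glue a copy of it to each of θ′, θ₁, θ₂, and call the far valuations t₀, t₁, t₂. Any two of the six valuations agree exactly on C.

Outside the three wires, the only conflicts are k with θ′, k with xᵢ, xᵢ with θᵢ, and xᵢ with the wire fact that conflicts with θᵢ. Every other agreement set involving a fact is M or an intersection of the closed sets Z∩C, Z₀∩C, N∩C. This also gives (F2).

Serving t₀ forces k, and serving tᵢ forces xᵢ. So (F1) holds, and we have a fork. ∎

## 5 Intractability Result

**Theorem 2.** *Under unsplit FDs, if q has a fork or a strong cycle, then CERTAINTY(q) is coNP-hard.*

**Proof.** We reduce from satisfiability. We may assume that each variable occurs once negatively and twice positively, in three different clauses, and that two clauses share at most one variable. To obtain this form, repeat each clause three times, give each occurrence its own variable, tie these together by cycles of implications, and negate variables where needed.

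**Forks.** A *link* is a copy of the fork with t₁ or t₂ deleted. It can serve either remaining terminal, but not both. A *cable* is a chain of L links glued at terminals, with the two kinds of link alternating. Here L is a large constant depending on q.

Take a fork for each variable and a terminal for each clause. Join t₀ by a cable to the clause of the negative occurrence, and join t₁, t₂ to the clauses of the positive ones. Values common to all three terminals, called *base values*, are shared by all copies. The database consists of the facts of all these gadgets and of θ(q) for all their valuations θ. Only the relation of F can be inconsistent.

Three consecutive terminals of a cable share only base values. Hence every other value stays within bounded distance, and the network is a tree within any radius small compared with L.

*Gadget facts lie in no embedding.* Suppose μ(F) is a fact of a gadget γ. Group the variables whose values are foreign to γ into components connected through atoms other than F. Each component lies behind one terminal t of γ. Resetting its variables to the values of t gives an embedding within γ, which contradicts deadness.

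*Gadgets do not interfere.* Let x be a fact of one gadget, and let y be a fact or valuation outside it. Along a shortest path,

ag(x,y) = ag(x,t) ∩ A₁ ∩ … ∩ Aₖ ∩ ag(y,t′),

where each Aᵢ is the agreement set of two terminals of a gadget. By (F2) this is an intersection of closed sets, unless x and y are facts that conflict with the same terminal.

A falsifying repair contains no θ(F). So it clears every valuation with facts of the gadgets containing that valuation. Follow the cable that serves a clause backwards. The fork at its other end must serve the attached terminal. By (F1), the literals selected in this way are compatible.

Conversely, take a satisfying assignment. Let each fork serve the terminals of its true occurrences. Let their cables serve towards the clauses, and let all other cables serve towards the forks. At each clause terminal, keep the conflicting facts of only one cable. The chosen facts clear all valuations, so they extend to a falsifying repair.

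**Strong cycles.** We may assume that there is no fork. Consider all triples (i,j,ℓ), where ℓ is a pair of clauses containing the variable j with opposite signs, and i∈ℓ. Let θᵢⱼℓ(v) be the tuple that lists v, then i if v∉C′, then j if v∉C, and then ℓ if v∉A. Put all θᵢⱼℓ(q) in the database. Relations other than those of F and G are consistent.

If α is a wire, place a copy of it between each two consecutive variables of each clause. The choice of ℓ is immaterial, because α lies inside A. If β is a wire, place a copy between the two triples of each ℓ.

By Definition 3, the conflicts among facts of the valuations are as follows.

- F-facts conflict exactly if α is direct and they have the same i and different j.
- G-facts with the same ℓ conflict exactly if β is direct.
- G-facts with different ℓ can conflict only if β is a wire and they have the same i and j.

A wire shares values with any outside object through just one of its two valuations. For a fact x and a valuation t of a copy of α, the set ag(x,t) has closed intersections with C and C′. For β the same holds with C, C′, and A, using Lemma 2 when x does not conflict with t. By Lemma 2, a closed ag(x,t) also has a closed intersection with each end of the same wire.

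Thus a fact of α conflicts only with the valuations of its own pair (i,j), and a fact of β only with its own triple. Facts of different wires conflict only if they are aimed at the same pair (i,j) of α.

No wire fact lies in an embedding. For a copy of α between j and j′, send each value of a valuation to the corresponding value at the j′-side if it lists j′, and at the j-side otherwise. Each fact outside F lists a single j, and new values of wires are confined to one relation. So an embedding would contradict deadness. For β, use the coordinate i. By condition 1, the F-fact and the G-fact of any embedding therefore come from triples with the same i and j.

For each clause i, a repair contains all F-facts of some pair (i,j). For each ℓ, it contains a G-fact of one of the two pairs (i,j) with i∈ℓ. Hence a falsifying repair selects compatible literals.

Conversely, given a satisfying assignment, select one true literal per clause and clear the F-facts of the others. For each ℓ, clear the G-fact of the true literal. The list of conflicts shows that this can be done consistently, and no embedding survives. ∎

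## 6 Polynomial Tractability

In this section q has no fork and no strong cycle.

**Road map.** Section 6.1 divides each relation into cells that interact in a limited way. Section 6.2 resolves that interaction by matching. Section 6.3 selects the atoms to be treated first and leaves the rest to the residual query. Sections 6.4 and 6.5 treat the selected atoms by moving a single surviving embedding until it disappears.

### 6.1 Atoms without Forks

Fix F and a flat B. When working *over B*, we consider only flats that contain B, and only wires whose ends have closed intersections with B.

Let 𝓛 be a downward closed family of flats. A set of positions is *tame* if it has a closed intersection with each member of 𝓛. An *𝓛-wire* is a wire along a member of 𝓛 with tame ends.

**Lemma 3.**

*(a) Let x be dead for θ, θ′, where ag(θ,θ′)∈𝓛. Let x conflict with θ but not with θ′, and let ag(x,θ) be tame. Then ag(x,θ′) has a closed intersection with every flat and every tame set.*

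*(b) Let (θᵢ,gᵢ,hᵢ,θ′ᵢ), for i = 1,2, be 𝓛-wires whose valuations are coherent and whose facts are dead for all of them. Assume that:*

- *each θ′ᵢ agrees with every other valuation on a member of 𝓛;*
- *every conflict between a fact and a valuation has a tame agreement set;*
- *{g₁,g₂} and {h₁,h₂} are consistent, no gᵢ conflicts with a θ′ⱼ, and no hᵢ conflicts with a θⱼ;*
- *either (θ₁,g₁) = (θ₂,g₂), or g₁ does not conflict with θ₂ and g₂ does not conflict with θ₁.*

*Then every end of an 𝓛-wire has a closed intersection with ag(θ₁,θ₂). In particular, θ₁ ≠ θ₂.*

An *anchor* is a flat that has a non-closed intersection with an end of some wire. A set Z is *D-anchored* if, for all flats A, the set Z∩A is non-closed exactly when D ⊆ A. A flat D generated by its trace is a *cell flat* if all wires along flats not containing D have D-anchored ends. Given D, facts or valuations lie in the same *cell* if they agree on the trace of D, and "tame" refers to the flats not containing D.

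**Lemma 4.** *If there is an anchor over B, then there is a unique minimal anchor. It is a cell flat and properly contains B.*

Now let B be the least flat. The atom F is *silent* if all its switches lie along flats containing Vis. Such switches move only private variables of F.

**Lemma 5.** *A non-silent atom F has a flat D_F, generated by its trace, of one of two kinds.*

- ***Regular.** D_F is a cell flat, and all flats not containing it are closed for F. Either D_F is not closed for F, or some wire lies along a flat not containing it.*
- ***Opaque.** D_F contains a private variable of F. For every closed T with Vis ⊄ T, the set T∩Vis is closed.*

*Moreover, the flat of any switch either contains Vis or contains the flat of a **principal** switch. Principal switches lie inside D_F, along flats generated by their traces. Each is either the direct switch along D_F of a regular atom, or a wire with D_F-anchored ends along a flat all of whose subflats are closed.*

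Lemmas 3–5 are proved in Appendix A.

**Lemma 6.** *Let D be a cell flat over B.*

*(a) Let x be dead for coherent θ, θ′ in different cells, and let it conflict with both. Suppose ag(x,θ) has closed intersections with ag(θ,θ′) and with B. Then ag(x,θ) and ag(x,θ′) are D-anchored. Further, x conflicts with every μ in the cell of θ such that {μ,θ′} is coherent and x is dead for it.*

*(b) Let K∪{μ₁,μ₂} be coherent, with K, μ₁, μ₂ in three different cells. Let Γ be a minimal set clearing K. Let hᵢ conflict with μᵢ and with a fact gᵢ∈Γ. Suppose Γ conflicts with neither μᵢ, and neither hᵢ conflicts with a member of K. If the gᵢ and hᵢ are dead and their conflicts with these valuations are tame, then h₁ and h₂ conflict.*

**Proof.** (a) Lemma 1(a) makes both agreement sets ends of wires, so they are D-anchored. If x did not conflict with μ, then Lemma 2 for θ′, μ would make ag(x,θ)∩D closed.

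(b) By minimality, some θᵢ∈K conflicts with gᵢ and with no other fact of Γ. Choose θ₁ = θ₂ if g₁ = g₂. Since D ⊆ ag(θ₁,θ₂), consistency of {h₁,h₂} would contradict Lemma 3(b). ∎

We say that (b) is applied *at* (K,Γ). It allows h₁ = h₂, in which case it gives a contradiction.

**Lemma 7.** *Let F be regular, and let D = D_F.*

*(a) If Z∩D is closed and ⟨Z∩D⟩ ≠ D, then Z is closed.*

*(b) A fact that conflicts with coherent θ, θ′ in different cells conflicts with every valuation in the cell of θ.*

*(c) In a crossing (θ,g,h,θ′) between different cells, g is not μ(F) for any valuation μ in the cell of θ. Hence g is dead for every coherent set containing θ, and the crossing is a wire.*

**Proof.** Coherent valuations that conflict lie in the same cell. So if a fact conflicts with θ and is not dead, it is μ(F) for some μ in the cell of θ.

(a) Suppose Z is not closed. Let N be the trace of D if that is non-closed, and otherwise the intersection of D with a D-anchored end. Lemma 1(b) gives a crossing along ⟨Z∩D⟩ with end Z₀ ⊆ Z, where Z₀∩D is closed. The non-closed set Z₀ does not contain the trace of D. So it is not the trace of a flat, and it does not contain Vis. The crossing is thus a wire whose end is not D-anchored, a contradiction.

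(b) The fact x is dead, since it cannot lie in both cells. Let Z = ag(x,θ) and C = ag(θ,θ′). If Z∩C is not closed, then by (a) neither is Z∩C∩D. As C∩D is closed, x conflicts with the whole cell.

Otherwise Lemma 6(a) shows that x also conflicts with a copy θ″ of θ′ over D. Given μ in the cell of θ, reset μ to θ on D. This preserves μ(F) and makes μ coherent with θ″. Now apply Lemma 6(a) again.

(c) If g is not dead for {θ,θ′}, then h conflicts with coherent valuations in the two cells. By (b) it conflicts with θ, which is false. The same argument applies to h. So the crossing is a wire, and h conflicts with a copy of θ′ over D. If g = μ(F) lay in the cell of θ, resetting μ as above and applying (b) would give the same contradiction. ∎

For regular atoms, the deadness hypothesis of Lemma 6(b) therefore always holds.

### 6.2 Clearing by Matching

**Lemma 8.** *Given a coherent set Θ and a set of facts dead for it, one can find in polynomial time a subset that clears Θ, or report that there is none.*

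A *system* consists of *items*, each with some *clusters*. A cluster is a nonempty coherent set of valuations within one cell of some atom. It comes with a set of *candidate* facts that are dead for it. Clusters of the same atom in different items must be mutually coherent and lie in different cells. All conflicts between candidates and valuations must be tame.

**Lemma 9.** *Consider a system in which either all atoms are regular, or there is one atom, all valuations are coherent, and the candidates are dead for all of them. In polynomial time one can choose a cluster in each item, and a minimal set of its candidates clearing it, so that the union is consistent, or report that this is impossible.*

Both lemmas are proved in Appendix B.

### 6.3 The Residual Query

The *level* λ_F of a non-silent atom F is the least stable set containing D_F.

**Lemma 10.** *If q is nonempty, then one of the following holds.*

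*(A) For some atom F, no switch of another atom moves a variable of W = vars(F).*

*(B) For some nonempty set S of regular atoms with a common level λ, no switch of an atom outside S moves a variable of W = λ∩vars(S).*

**Proof.** By Lemma 5, it suffices to consider non-silent atoms and principal switches. Let α be such a switch of H along C, and let F ≠ H. Call C *transparent* for F if it has closed intersections with the ends of F's principal switches. Every stable set not containing D_F is transparent for F.

*Claim 1. Suppose α moves a variable of λ_F∩vars(F), and either α is a wire or λ_H ≠ λ_F. Then C is transparent for F.*

Let A be the least stable set containing C∩D_F. If D_F ⊄ A, then for each end Z the set Z∩C = (Z∩A)∩C is closed. Otherwise A = λ_F. If α is a wire, then C is stable, so A ⊆ C. If α is direct, then A ⊊ λ_H. So A∩D_H is stable, and again A ⊆ D_H = C. In both cases α could not move a variable of λ_F.

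*Claim 2. Suppose F is opaque and α moves a variable of F. Let A consist of all variables except the private ones of F. Then α lies inside A, and both A and C are transparent for F.*

We have Vis ⊄ C, so C∩A is closed for F by Lemma 5. It is therefore an H-flat with the same trace on H as C, and so it equals C. Since A is an F-flat not containing D_F, transparency follows.

Define the *guard* of F to be λ_F∩vars(F) if F is regular, and vars(F) if F is opaque. Write H ≻ F if some α moves a variable in the guard of F, and H, F are not both regular with the same level. In this situation C is transparent for F.

No switch β of F can then move a variable of λ_H∩vars(H). If one of the atoms is opaque, Claims 1 and 2 would give a strong cycle. If both are regular, Claim 1 applies in both directions. One of the two levels does not contain the other atom's cell flat, and that level serves as A in Definition 3.

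Let U be the set of variables not moved by β. It is an F-flat, and C∩U is closed for F. So C∩U is an H-flat with the same trace on H as C, which gives C ⊆ U. Hence α moves everything that β moves. It also moves a variable of λ_H∩vars(H), which no β does. Thus H moves strictly more variables than F, and ≻ is acyclic.

If all atoms are silent, or an opaque atom has no predecessor, then (A) holds. Otherwise take a regular atom without predecessor. Let S contain all regular atoms of its level that have no predecessor. An atom outside S that moved a variable of W would be regular of that level and would have a predecessor. That predecessor would also precede an atom of S. So (B) holds. ∎

The *residual query* q′ replaces the variables of W by constants and, in case (A), deletes F. In case (B), W is nonempty. None of our definitions depends on the choice of constants. The *value* of an embedding is its restriction to W.

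**Lemma 11.** *Let H be an atom other than F in case (A), or outside S in case (B). Let θ be an embedding in a repair r. Inserting a fact that conflicts with θ(H) creates no new value.*

**Proof.** Call an H-fact *live* if it extends to an embedding whose other facts are in r. Call two live facts *equivalent* if their extensions have the same values.

Suppose two such embeddings agree on the flat of a switch of H. Then their H-facts are equivalent. This is clear if the flat contains Vis. Otherwise any extensions of the two facts agree on the flat of a principal switch. Taking the moved variables from one extension and the rest from the other gives an embedding with the H-fact of the first and the value of the second. In particular, live facts that conflict are equivalent.

A new embedding θ′ gives a crossing (θ,g,h,θ′). It suffices to show that θ(H) and θ′(H) are equivalent. This is immediate if g and h are both live, or if neither is.

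By symmetry, let g = μ(H) be live and h not. Put C = ag(μ,θ′), A = ag(μ,θ), and Z = ag(h,θ′). We need a switch along a subflat of C. If C or C∩A is not closed, there is a direct one. Otherwise, if Z∩C is closed, apply Lemma 1(a) to Z and ag(h,μ) along C. If Z∩C is not closed, apply it to Z∩C and the trace of A along C∩A. This is allowed because Z∩C∩A = ag(h,θ)∩C∩A is closed. ∎

In case (B), an *F-supporter* of a valuation w of W is a database fact μ(F) with μ extending w. Let J contain those w that have supporters for all F∈S and satisfy two conditions.

1. Every repair that contains supporters of w for all F∈S has an embedding with value w.
2. For all F∈S, all F-facts g of **db**, and all flats A ⊊ D_F, the set ag(g,w)∩A is closed.

Condition 1 can be tested with an algorithm for q′. For each choice of supporters, run it on the facts consistent with them.

Fix a repair of the relations outside S. Let 𝓔 be the set of embeddings that use this repair and have a value in J. A *solution* is a consistent set of facts of the S-relations that conflicts with every member of 𝓔.

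**Lemma 12.** *CERTAINTY(q′) has a polynomial-time many-one reduction to CERTAINTY(q). Conversely, suppose falsifying repairs for q′ can be found in polynomial time. In case (A), the same holds for q. In case (B), q has a falsifying repair exactly if there is a solution, and a solution can be converted into one in polynomial time.*

**Proof. Case (A).** For the reduction, add the single F-fact given by the constants.

For the converse, call a database fact w(F) *bad* if the residual query with constants w is certain. For every other fact w(F), compute a repair r_w of the other relations that falsifies this residual query.

A falsifying repair of q contains no bad fact. Conversely, take a repair without bad facts. While a value w is present, insert a fact of r_w that conflicts with an embedding of value w. Each insertion increases the overlap with r_w and, by Lemma 11, creates no value. So the values can be removed one by one.

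It remains to clear the bad facts with the other F-facts. Extend each bad fact to an embedding in every r_w and in one arbitrary repair. Take the coordinatewise product, identifying a constant tuple with its constant. The resulting valuations are coherent, and all other F-facts are dead for them. Apply Lemma 8.

**Case (B).** For the reduction, let w give the constants of q′. If some fact of an S-relation has a non-closed agreement with w within λ, the answer is "no". Otherwise delete the facts of S-relations that neither are supporters of w nor conflict with one. At visible positions in λ, tag every value that differs from w with its position. The answer for q′ is unchanged.

An embedding μ of q now differs from w only on private variables. Removing these from λ leaves a stable set. If μ(F) differed from w, then by Lemma 7(a) it would conflict with no supporter, and it would have been deleted. So the embeddings of q are those of q′.

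For the converse, the S-part of a falsifying repair is a solution by condition 1. Given a solution, extend it and the fixed repair to a repair r. We remove each remaining value w∉J without creating another. Let θ be an embedding in r with value w.

If condition 2 fails, insert the offending fact g. It conflicts with the whole cell of θ. Since ag(g,θ) is not D_F-anchored, no embedding arises in another cell.

If condition 1 fails, take a repair σ that contains supporters b_F of w but no embedding with value w. Insert a fact g∈σ that conflicts with θ. Outside S, Lemma 11 applies. At F∈S, the set ag(g,θ)∩λ is closed, because g is consistent with b_F. So new embeddings lie in the cell of θ. If one has a value other than w, it conflicts with b_F, and we insert b_F. By Lemma 7(c), no new value remains. Repeating this increases r∩σ until w disappears. ∎

### 6.4 Walks

It remains to find solutions in case (B). From now on, facts and repairs belong to the S-relations, and embeddings belong to 𝓔. Everything below also holds if J is replaced by a subset.

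Two values, or embeddings with those values, are *adjacent* if every stable set containing their agreement on W contains λ. Otherwise they are *far*. They *clash* at F if their agreement within λ is not closed for F. A fact *bars* w if its agreement with w within λ is not closed. It then conflicts with all embeddings of value w.

- **(T1)** Every fact has a tame agreement set with every embedding. This follows from condition 2 and Lemma 7(a).
- **(T2)** If two embeddings conflict at F, then all members of their two F-cells are adjacent to each other. Otherwise their agreement on the trace of D_F lies in a stable set not containing λ, and (T1) and Lemma 7(a) exclude a conflict. In particular, far embeddings never conflict.
- **(T3)** Adjacent embeddings that do not clash outside F lie in the same F-cell. If they do not clash at all, they have the same value. To see this, note that their agreement within λ is an F-flat or a stable set, respectively.

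A *state* is a consistent set that contains the facts of an embedding, its *token*, and conflicts with all embeddings of other values. An *F-cluster* of a state s is a maximal set K of embeddings in the token's F-cell such that s and the facts of K outside F are jointly consistent. It contains the token. If s is a repair, the cluster is unique and is written K(s,F).

A *step* at F first adds the facts of a cluster K outside F. It then inserts either the F-fact of a member of K, or a minimal set Γ clearing K. The second kind is a *clearing step*. Finally, if some embedding *survives*, meaning that it conflicts with no fact of the result, the facts of one survivor are added.

**Lemma 13.**

*(a) A step produces a solution or a state.*

*(b) Let a clearing step with (K,Γ) produce the token u. Let θ be far from K and u, and let Γ conflict with θ. Then Γ is a singleton, and every evicted fact that conflicts with u also conflicts with θ.*

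*(c) Let s be a state and a repair, such that no insertion of a single fact yields a solution. Let Γ clear K = K(s,F). Then:*

- *no database fact μ(F) in the cell of K clears K;*
- *Γ conflicts with every F-supporter of a value of K;*
- *Γ conflicts with every embedding that is adjacent to a member of K and clashes with no member outside F.*

**Proof.** (a) A survivor in the cell of K belongs to K. Any other survivor is coherent with K and conflicts with an evicted fact. That fact does not conflict with the old token, so by Lemma 7(b) it conflicts with no member of K.

Hence, after inserting a member's fact, all survivors lie in K and have that member's value. After a clearing step, two survivors with different values must conflict. Otherwise they would be far, contrary to Lemma 6(b) at (K,Γ).

(b) Lemma 7(b) gives Γ = {g}. For an evicted fact h that conflicts with u, apply Lemma 6(b) at ({u},{h}) with h₁ = h₂ = g.

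(c) By Lemma 7(c), inserting such a fact μ(F) would give a solution. If a supporter were consistent with Γ, extend both to a repair that equals s outside F. Condition 1 would give a member of K in this repair, which is impossible.

An embedding as in the last item lies in the cell of K by (T3). If its value did not occur in K, its F-fact would clear K. So the second item applies. ∎

The algorithm stops whenever it meets a solution. It tries single insertions on every repair it constructs, so (c) is always available.

A *walk guided by* a repair σ repeats the following step. Choose F such that the current state and σ have no common F-supporter of the token's value, and take an F-cluster K. If σ contains the F-fact of a member of K, insert it. Otherwise insert a minimal subset of σ clearing K.

Each step adds a fact of σ and evicts none. So after polynomially many steps the walk reaches a solution, or a token that has supporters in σ for all atoms of S. By condition 1, the value of that token then occurs in σ.

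A *bad pair* at F consists of two states s, s′, both repairs, such that s′ clears K(s,F) and the token of s′ is adjacent to a member of K(s,F).

**Lemma 14.** *From a bad pair, a solution can be computed in polynomial time.*

The proof is in Appendix C.

### 6.5 Critical Families

A *critical family* is a set I ⊆ J together with, for each v∈I, a repair s_v that is a state whose token θ_v has value v. We require that all values in K(s_v,F) belong to I. Missing values can be added by steps that insert a member's fact.

Consider the components of I under adjacency. The *clusters of a component* are the K(s_v,F) for its values v. By Lemma 14, we may assume that no bad pair is met.

**Lemma 15.** *For a component M, one can in polynomial time find a consistent set of facts of its clusters that bars every value of M, or certify that every repair that is a solution clears a cluster of M.*

**Proof.** Let c = 2^|W|. The values adjacent to v, including v, form at most c cliques, grouped by their agreement set with v.

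*Long cycles.* Suppose we have an induced cycle v₀,…,vₙ₋₁ in M with n ≥ 2c+2. To *write* v is to insert all facts of θ_v. By (T3), this bars all other values adjacent to v.

Writing v evicts no previously written fact θ_t(F) that bars a value u far from v. Otherwise that fact would clear K(s_u,F) by Lemma 7(b), and (s_u,s_t) would be a bad pair.

Starting from the empty set, write all values of M in order of decreasing distance from v₀. Then go twice around the cycle. During these two rounds, after vᵢ is written, all values except vᵢ are barred.

Let ρ contain the facts of each θ_{vᵢ} that do not conflict with θ_{vᵢ₊₁}. Add the facts present before the two rounds that conflict with no θ_{vᵢ}. By (T2), ρ is consistent. In the second round, the set obtained by writing vᵢ lies within ρ and the facts of θ_{vᵢ}. So a value not barred by ρ would be adjacent to every vᵢ. This is impossible, as the cycle has c+1 pairwise far values.

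*A tree.* Each node ν will have a connected set H_ν and a pivot p_ν. Let V_ν be the set of members of H_ν adjacent to p_ν. The root has M and an arbitrary pivot. For each component H′ of H_ν∖V_ν, create a child with set H′ and a pivot in V_ν that has a neighbor in H′.

The sets V_ν partition M, and the pivots on a branch form an induced path. Adjacent values x∈V_ν and y∈V_ν′ lie on one branch, say with ν above ν′. The pivots from ν to ν′, followed by y, form an induced path. The value x is adjacent to both ends and to at most 2c of its vertices. If the two nodes have distance more than (2c+2)², this yields a long induced cycle, and we are done. So assume that this never happens.

For each node, we seek a bounded number of facts μ(F), with μ∈K(s_v,F) and v∈V_ν, that bar V_ν. The union over all nodes must be consistent. By (T2), conflicts occur only between a node and its ancestors at bounded distance. Dynamic programming therefore finds such sets if they exist.

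*Existence.* Let σ be a repair that is a solution and clears no cluster of M. For all v and F, it contains the F-fact b_{v,F} of a member of K(s_v,F). By condition 1 these facts are not all supporters of v, so one of them bars v.

To bar a clique, repeatedly pick an unbarred value v in it and choose all b_{v,F}. We show that the number of rounds is bounded. Let v′ be another value of the clique that is still unbarred after the round. Put E = ag(θ_v,θ_v′)∩λ.

Call E′ ⊆ E *saturated* if, for every atom, the closure of the trace of E′ meets E only within E′. Take a minimal saturated E′ whose least stable superset is λ. Since E′ ≠ λ, for some F∈S the trace X of E′ has a closure that is not contained in E.

The set E′∩D_F also has least stable superset λ. Suppose instead that it has a smaller one, A. By (T1), E∩A is stable, so A ⊆ E. Saturation gives A ⊆ E′. Then X∩D_F is the trace of A∩D_F, and Lemma 7(a) makes X closed, a contradiction.

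Let b_{v,F} = μ(F) with μ∈K(s_v,F). The set E′∩ag(θ_v,μ) contains E′∩D_F. It is saturated, because μ is coherent with θ_v and b_{v,F} does not bar v′. By minimality it equals E′. So b_{v,F} agrees with v′ on X.

No fact chosen earlier agrees with v′ on X, since it would have barred v or v′. Each round thus uses a new pair (F,X) for v′, and there are boundedly many such pairs. ∎

**Lemma 16.** *Given a critical family I, one can in polynomial time find a repair without embeddings of value in I, or certify that there is no solution.*

**Proof.** Call a component *stuck* if Lemma 15 gives the certificate. Use the stuck components as the items of a system.

The candidates for K(s_v,F) are the facts that conflict with a member and are not the F-fact of a member. They are dead for the cluster, since one that was not would lie in its cell and clear it, contrary to Lemma 13(c). If Lemma 9 reports failure, there is no solution.

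Otherwise let Γ be the union it returns. For each component none of whose clusters is cleared by Γ, add the barring set of Lemma 15. By (T2) and Lemma 7(b), the result is consistent. Extend it to a repair r.

Every other component has a *target*, a cluster K = K(s_w,F) cleared by Γ. For a stuck component, take the cluster chosen by Lemma 9. We now remove the values of I from r, one at a time.

Suppose r has an embedding θ of value v∈I. Let s be a state and a repair whose token clashes with θ at G. As (s_v,s) is not a bad pair, s contains the G-fact b of a member of K(s_v,G). This fact is not a supporter of v, so it bars v. Insert b into r.

By Lemma 7(c), new embeddings lie in the G-cell of θ. They have one common value, which by (T2) is adjacent to the token of s. Moreover, no fact that conflicts with an embedding far from θ is evicted, and the barring sets of other components are untouched. If there is no new value in I, then we have removed a value. Otherwise we follow the new one.

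Take a path from v to w, and use the states s_t of its vertices in turn. For a fixed t, each insertion adds a fact of s_t. So the followed value disappears or becomes t. Stop as soon as it is adjacent to a member of K. Up to that moment Γ is untouched.

From then on, Lemma 13(c) says that the followed embedding clashes outside F with a member of K. Use a state that has this member's value and equals s_w outside F. The insertion adds a fact of s_w outside F, and the followed value stays adjacent to K. The facts of Γ outside F were chosen for other components, so they are not evicted. Hence the followed value eventually disappears. ∎

### 6.6 The Proof of Theorem 1

We first find solutions in case (B). Add the members of J one at a time, maintaining a repair that is a solution. After an addition, this repair is a solution or a state. In the latter case, start a critical family I with its value.

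Apply Lemma 16. If there is no solution for the current subset of J, there is none for J. Otherwise, walk from one of the known states, guided by the repair obtained. The walk gives a solution or a state whose value is outside I. In the second case, enlarge I and repeat. This takes polynomial time.

By Lemma 12, if falsifying repairs can be found in polynomial time for the residual query, the same holds for q. The time bounds do not depend on the constants substituted. Item 2 follows by induction.

Hardness in item 1 follows from Theorem 2 and the reductions of Lemma 12. Membership in coNP holds because repairs can be verified in polynomial time. ∎

## 7 Conclusion

For self-join-free conjunctive queries, the dichotomy between P and coNP-complete holds for all unsplit FDs. Hardness comes from forks and strong cycles, in the query or in one of its residuals.

The remaining FD sets, such as {AB→C, C→B} and {A→B, BC→D}, are not covered. For them Lemma 1(b) fails, and the proof of Lemma 2 fails with it. Whether the dichotomy extends to all FDs is the natural next question.

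## A Proofs for Section 6.1

### A.1 Proof of Lemma 3

(a) Let C = ag(θ,θ′), and let T be a flat or a tame set. Then ag(x,θ′)∩T∩C = ag(x,θ)∩T∩C is closed. Apply Lemma 2.

(b) Put A = ag(θ₁,θ₂). Suppose (θ₀,g₀,h₀,θ′₀) is an 𝓛-wire with ag(g₀,θ₀)∩A non-closed. Glue θ₀ to θ₁ on A, and then delete θ₀. Now g₀ conflicts with θ₁ and θ₂.

By (a) and tameness, the only other new conflicts can be those of g₀ with g₁ or g₂. Take θ′₀, θ′₁, θ′₂ as terminals. The sets {h₀,g₁,g₂} and {g₀,h₁,h₂} serve {θ′₀} and {θ′₁,θ′₂}. Serving θ′₀ forces h₀, hence g₁ and g₂, which exclude h₁ and h₂. So (F1) holds.

Each terminal agrees with every other valuation on a member of 𝓛. A fact that conflicts with a terminal has a tame agreement set with it, and (a) applies to every other pair of a fact and a terminal. So (F2) holds, and we have a fork. ∎

### A.2 Proofs of Lemmas 4 and 5

Call a flat *low* if it contains no anchor, and a wire *low* if it lies along a low flat. All ends of wires are tame for the family of low flats.

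**Step 1.** *If low wires exist, all their ends are D₀-anchored for one flat D₀.*

Let Z be the end at θ of a low wire, and let Z∩A be closed. Add a copy of the wire that keeps only the values of θ on A. By Lemma 3(a), the two wires satisfy the hypotheses of Lemma 3(b). So all ends of low wires have closed intersections with A.

Thus all these ends have non-closed intersections with the same flats. Let D₀ be a minimal such flat. It is generated by its trace. Replacing θ by a copy over D₀ gives, by Lemma 3(a), a low wire with end Z∩D₀. That end is D₀-anchored by minimality, and so all are.

Copying both valuations puts a low wire inside D₀. Renaming variables outside F in one valuation then shrinks its flat to the flat generated by its trace. We call this *normalizing* the wire.

**Step 2.** *If a minimal anchor A is closed, then low wires exist and A = D₀.*

Take a wire along C whose end Z at θ has Z∩A non-closed. Then A ⊄ C, since otherwise Z∩A = ag(g,θ′)∩A would be closed. Copying θ over A gives a wire along the low flat C∩A with end Z∩A.

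Consequently, a flat with only closed subflats is low unless it contains D₀.

**Step 3.** *Let D ⊊ D₀ be a non-closed flat such that all flats not containing D are closed and low. Then no wire lies along such a flat.*

Suppose (θ,g,h,θ′) is one, along C, with ends Z and Z′. Choose it with Z = Z′ if possible. We use Lemma 3 for the flats not containing D₀.

Let (θ₁,g₁) be a copy of (θ,g) over D. Then (θ,g,g₁,θ₁) is a wire along D. By Lemma 3(b), g₁ conflicts with h. Replacing (θ,g) by the copy, we may assume that C and Y = ag(g,h) lie within D.

The set Y∩C is closed. Otherwise two copies of (h,θ′) over C would give facts that conflict with g but not with each other, contrary to Lemma 3(b).

Any three of Z, Y, Z′, C have the same intersection. Define two facts as follows.

- k follows θ on Y and follows θ′ on Z∩Z′.
- k′ follows θ′ on Z and follows θ on Y∩Z′.
- They have common new values on Z′∖(Y∪Z), and distinct new values elsewhere.

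Then ag(k,θ) = Y, ag(k,k′) = Z′, and ag(k′,θ′) = Z. The set ag(k′,θ) = (Z∩C)∪(Y∩Z′) lies within ag(g,θ′), and it is closed by Lemma 2. Put N = ag(k,θ′) = (Y∩C)∪(Z∩Z′).

The fact k′ is dead. Indeed, every flat containing Z contains D, while Z∩D is closed, so Z is not the trace of a flat.

Suppose k is not dead. Then N is the trace of a flat C⁺, which does not contain D because Y ⊄ N. Hence Z∩C⁺ = Z∩Z′ is closed, so Z ≠ Z′. But Lemma 1(a) gives a wire along C⁺ with equal ends, contrary to our choice.

So k is dead, and Vis ⊄ Y. If N is closed, then (θ,k,k′,θ′) is a low wire with end Y. Otherwise Lemma 1(a), applied to Y and N, gives such a wire. Since Y ⊆ D, this contradicts Step 1.

**Proof of Lemma 4.** A minimal anchor D is generated by its trace and differs from B. It meets some end in a non-closed tame set X with Vis ⊄ X.

If there were two minimal anchors, Lemma 1(b) along their intersection would give low wires with ends inside each of them. Then D₀ would lie in their intersection, which is low. So D is unique, and the low flats are those not containing D.

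If there is no low wire, we are done. Otherwise D ⊆ D₀. Suppose the inclusion is proper. By Step 2, D is not closed. Every low flat A is closed, since otherwise Lemma 1(a), applied to X and the trace of A, gives a low wire with end X. This contradicts Step 3. ∎

**Proof of Lemma 5.** If the least flat B is not closed, F is regular with D_F = B. Otherwise every wire is a wire over B. Call a non-closed flat *early* if there is no low wire or if it does not contain D₀.

*Case 1: some early flat misses a visible position.* Let D be a minimal non-closed flat inside it. Its proper subflats are low by Step 2, and no low wire has an end inside D.

Every non-closed flat D′ contains D. Otherwise Lemma 1(a) along D∩D′ gives a low wire with an end inside D. Likewise, if D₀ exists, then D ⊆ D₀. Otherwise Lemma 1(b) along D∩D₀ gives such a wire, using an end inside D₀ as N.

So the flats not containing D are closed and low. By Step 3 they carry no wire. Thus F is regular with D_F = D.

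*Case 2: there are low wires and no early flats.* By Steps 1 and 2, F is regular with D_F = D₀.

*Case 3: neither case applies.* All early flats contain Vis. So a flat that contains neither Vis nor D₀ has only closed subflats, and it is low. As F is not silent, some low wire lies along such a flat. Since Case 2 fails, there is an early flat, and so D₀ contains a private variable of F. Put D_F = D₀.

Suppose T is closed, Vis ⊄ T, and X = T∩Vis is not closed. Then D = ⟨Vis⟩ is early. If D ⊆ D₀, every non-closed flat contains D, and the low wire just found contradicts Step 3. Otherwise D∩D₀ is closed and low. Lemma 1(b) along it gives a low wire with an end inside X, contrary to Step 1. So F is opaque.

As principal switches, take the direct switch along D_F if F is regular and D_F is not closed. In Cases 2 and 3, also take the normalized low wires along flats that miss a visible position. The flat of a switch that misses a visible position either contains D_F or carries a low wire. In both cases it contains the flat of a principal switch. ∎

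## B Proofs for Section 6.2

We prove Lemma 8 by downward induction on the flat B on which all of Θ agrees. The proof of Lemma 9 calls Lemma 8 only for subsets of clusters, which agree on the cell flat.

### B.1 Proof of Lemma 8

The case |Θ| ≤ 1 is trivial. First try each fact g whose agreement with Θ within B is not closed. Select g, and discard the valuations and facts in conflict with it. Any remaining valuations agree on the closure of that agreement set, which leaves B. So induction applies.

If all these attempts fail, discard all such facts and work over B. If there is no anchor, take a minimal set of facts that conflicts with every valuation, if there is one. It is consistent, because two conflicting members would give a wire.

Otherwise take the cell flat of Lemma 4. Set aside every θ that conflicts with some g whose agreement set with θ is not tame. Solve the rest by Lemma 9, with one item per cell.

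Finally, for each θ that was set aside and is still uncleared, insert its fact g. No cleared valuation becomes uncleared, since this would give a wire with an end that is not tame. ∎

### B.2 Proof of Lemma 9

**Listing the options.** Call a candidate *double* if it conflicts with valuations of two items. By Lemma 6(a), it clears every cluster with which it conflicts. Call a candidate g *costly* for a cluster K if it is double, or if it occurs in a crossing (θ,g,h,θ′) with θ∈K, θ′ in another item, and h a candidate.

A minimal set clearing K has boundedly many costly facts. If it contains a double fact, it is a singleton. Otherwise choose, for each costly g, a valuation θ_g∈K that conflicts only with g. By Lemma 6(a), θ_g can replace θ in the crossing. So ag(g,θ_g) is D-anchored.

If two such facts g, g′ had the same set Z, then

Z ∩ ag(θ_g,θ_g′) = ag(g,g′) ∩ ag(g′,θ_g) ∩ ag(g,θ_g′)

would be closed, which is false. This gives the bound.

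For each cluster and each bounded consistent set of costly facts, use Lemma 8 to complete it with non-costly facts. If this succeeds, record a minimal clearing subset Γ. It *covers* the items with which it conflicts. For each such item I, the pair (I,Γ) is an *option*. A set that covers two items consists of one double fact.

Two options *compete* if their union is inconsistent and neither covers the other's item. The conflict is then between costly facts. So if the required choice exists, some recorded sets cover all items without competition: replace each clearing set by the one recorded for its costly part.

Conversely, a minimal cover without competition has a consistent union. Each of its sets covers an item that no other does, so a conflict would give competing options.

**The competition graph.** Lemma 6(b) gives two properties.

1. Competing options cover the same items apart from their own two. This is the case h₁ = h₂.
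2. If two options with different items compete with a third, they compete with each other.

Call the components of this graph *classes*. A class is *complete* if all its options with different items compete.

A class with at least three items is complete. To see this, take two options with different items that do not compete. By property 2, a shortest path between them alternates between these two items. A nearest option with a third item competes with the whole path, by repeated use of property 2. Then the two ends compete, a contradiction.

Now let a double fact f conflict with θ₁ in item I₁ and θ₂ in item I₂. Let (θ\*,f\*) be a copy of (θ₁,f) that keeps only the values of θ₂. Add θ\* as a new item with option {f\*}, and consider only options of double facts.

By Lemma 3(a), double facts have tame agreement sets with all valuations. So no old double fact conflicts with θ\*, and f\* covers only the new item and I₂. Properties 1 and 2 still apply, and the new option competes with (I₁,{f}).

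By property 1, f covers only I₁ and I₂. If the class of (I₁,{f}) had two items, it now has three. So that class is complete in any case.

Hence the options of a class either cover no second item, or all cover the same second item, called the *owner* of the class. An incomplete class has two items and no owner. Keep two of its options that have different items and do not compete, and discard the rest. Now all classes are complete. A cover without competition exists exactly if there is a cover that uses each class at most once.

**Matching.** Form a graph whose vertices are the items and the classes. A set that covers one item is an edge between that item and its class. A double fact is an edge between its two classes.

Group each item with the classes it owns. We need a matching that meets every group. For a group of size m, add m−1 new vertices joined to all its members, and ask for a matching that covers all group members. This is solved by maximum-weight matching [3]. ∎

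## C Proof of Lemma 14

Let (s,s′) be a bad pair at F, and put K = K(s,F). We find a solution or a *better* bad pair at F. In a better pair, the first state equals s outside F, and the second contains more of these facts than s′ does. There can be only polynomially many improvements. Assume that none of the steps below gives a solution.

**Guarding.** A state *guards* K if it clears K and contains the facts of K outside F. By Lemma 13(c) and (T2), its token and the members of its clusters are then far from K.

Suppose a step at G ≠ F from such a state evicts θ(G) for some θ∈K. It must be a clearing step. By Lemma 7(b), it inserts a single fact, which conflicts with the whole G-cell of θ. The new token is adjacent to θ. Otherwise Lemma 13(b) would give a fact of the old state in conflict with θ(G).

**The walk.** Start from s with a clearing step that inserts a minimal Γ ⊆ s′ clearing K. Continue with a walk guided by s′. Let sⱼ and uⱼ be the state and token after step j, with s₀ = s.

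The walk ends with a token adjacent to K. So there is a first step n that evicts some θ(G) with θ∈K and G ≠ F. The states s₁,…,sₙ₋₁ guard K.

Call an F-fact *double on K* if it conflicts with a member of K and with an embedding far from that member. Such a fact clears K, so s has none. For j < n, all facts of sⱼ that are double on K belong to Γ. Indeed, facts of far embeddings do not conflict with K. By Lemma 13(b), a later clearing step could insert such a fact only by evicting another, and Γ is never evicted.

**Two facts that clear K.** Put f′ = uₙ(F). The token uₙ is adjacent to θ, lies outside its G-cell, and does not conflict with it outside F and G. By (T3) it conflicts with θ at F. By (T2), its whole F-cell is adjacent to all of K.

The same argument shows that f′ conflicts with every member of K whose G-fact was evicted. Any other member can conflict with uₙ only at F. If it did not, it would have the value of uₙ, and Γ would conflict with f′ by Lemma 13(c). So f′ clears K.

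In the same way, θ(F) clears an F-cluster of sₙ. Make this step from sₙ, and let t\* be its token. It does not conflict with θ outside G and lies outside the G-cell of θ. So it is far from θ.

Some evicted fact f conflicts with both θ and t\*, and is therefore double on K. The fact f′ does not conflict with t\*, since uₙ and t\* are far. Hence f∈Γ, and Γ = {f} by minimality. Note that f′ is consistent with all facts inserted during the first n steps, including f.

**A second cluster.** Return to s and make the clearing step with {f′}. Extend the result to a repair ŝ, and let K̂ = K(ŝ,F). The state s guards K̂. Let Δ ⊆ s be a minimal set clearing K̂.

The fact f′ conflicts with some fact of Δ, and with every fact of s that is double on K̂. By Lemma 7(b), f′ does not conflict with K̂, and Δ does not conflict with K.

*Claim. Unless we find a better pair, for every j < n the state sⱼ contains Δ and the facts of K̂ outside F, and its facts that are double on K̂ all belong to s.*

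The claim finishes the proof. Step n is not at F, so the claim would put both Δ and f′ in sₙ, although they conflict.

We prove the claim by induction on j.

*Step j is not at F.* If it evicts a fact of K̂, then uⱼ is adjacent to K̂, while sⱼ still contains Δ. So ŝ and a repair extending sⱼ form a bad pair. It is better, because sⱼ contains s∩s′ and also θ(G), which is not in s′. If no such fact is evicted, the claim persists.

*Step j is at F.* It suffices to show that the inserted set conflicts with neither K̂ nor Δ.

Suppose it conflicts with K̂. Then it clears K̂, so uⱼ is far from K̂. By Lemma 13(b), an evicted fact h conflicts with both uⱼ and K̂. This fact belongs to s, conflicts with f′, and does not conflict with K. Lemma 6(b) at (K,{f′}), with h₁ = h₂ = h, shows that f′ must conflict with uⱼ.

We can therefore make a clearing step from sⱼ with {f′}. It keeps Γ, so its token is far from K. By Lemma 13(b), it evicts a fact that is double on K, which is impossible.

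Suppose next that an inserted fact g conflicts with Δ. By Lemma 7(b), Δ conflicts with no member of the current cluster, so this is a clearing step. If j ≥ 2, that cluster is far from K. Then Lemma 6(b) at (K̂,Δ) makes g and f′ conflict, a contradiction.

If j = 1, then g = f. Let h∈Δ conflict with f. Let (θ\*,f\*) be a copy of (θ,f) that keeps only the values of t\*. The valuation θ\* is coherent with θ and K̂, and lies in a new cell. The fact f\* conflicts with θ\* and with f. By (T1) and Lemma 3(a), f\* conflicts with neither θ nor K̂, and θ\* conflicts with neither f nor Δ.

Lemma 6(b) at ({θ},{f}) shows that f\* conflicts with h. Applied at (K̂,Δ), it then shows that f\* conflicts with f′. But

ag(f\*,f′) = ag(f,f′) ∩ ag(f′,t\*)

is closed. This contradiction proves the claim. ∎
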